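# Sharp Iterated-Logarithm Laws for (Locally) Differentially Private Heavy-tailed Streams and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Wu, Zhao and Wang (2022) studied private multi-armed bandits whose rewards have only a $(1+v)$-th moment. Their streaming mean estimator loses polylogarithmic factors, and their bound on the pulls of an arm with gap $\Delta$ contains a term $\log\log(1/\Delta)$. We determine how far both guarantees can be improved at fixed confidence, including the leading constant.

For $v<1$, no iterated logarithm is needed without privacy. In the first part, we show that privacy creates one. With moment bound $1$, the best error that an $\epsilon$-differentially private (DP) estimator can guarantee at all times $n$ is asymptotically $\frac12(\frac{\log\log n}{\epsilon n})^{v/(1+v)}$. The best bound on the pulls is $\epsilon^{-1}\Delta^{-(1+v)/v}\log\log(1/\Delta)$. In particular, the Marcinkiewicz–Zygmund strong law fails for every $\epsilon$-DP estimator. The factor $\log\log n$ becomes $\sqrt{\log\log n}$ under concentrated DP, $\log\log\log n$ under Rényi DP and $\log^*n$ under KL privacy, each with an exact constant. It disappears under approximate DP. In the second part, we obtain the exact law in the local model for every $\epsilon>0$.

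## 1 INTRODUCTION

A bandit algorithm consults its estimates again and again, so it needs error bounds that hold at all times. For Gaussian rewards, the price is set by the law of the iterated logarithm: resolving an unknown gap $\Delta$ takes order $\Delta^{-2}\log\log(1/\Delta)$ samples (Farrell, 1964; Jamieson et al., 2014).

Tao et al. (2022) introduced differentially private bandits with heavy-tailed rewards, $\mathbb E|X|^{1+v}\le u$. Take $u=1$ and write $\kappa=v/(1+v)$. Their results in the central model rest on two guarantees. The first is a streaming estimator with error $O((\log^{2.5+1/v}T/(\epsilon n))^\kappa)$ up to a horizon $T$ (their Lemma 3). The second is an elimination algorithm that, with probability $1-\beta$, pulls an arm with gap $\Delta$ at most
$$O\Big(\frac{\log(K/\beta)+\log\log(1/\Delta)}{\epsilon\,\Delta^{1/\kappa}}\Big)\tag{1}$$
times, whatever the horizon (their Lemma 4). Their optimality claims set the iterated logarithm aside.

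That term looks like the classical one, but for $v<1$ it is not. The Gaussian lower bound is negligible against $\Delta^{-1/\kappa}$, and a non-private learner needs only $O(\Delta^{-1/\kappa})$ pulls. The reason is that errors come from rare large rewards, and one distribution can afford these at only a bounded number of scales. One might therefore expect to remove the term from (1). We prove that this is impossible.

**Table 1.** Optimal guarantees for $u=1$ and $v<1$, with $K$, $\beta<1/2$ and the privacy parameters fixed. The last row also holds for $v=1$. Outside the first row, the constants are exact: the infimum over algorithms of the $\limsup$ of the ratio to the entry is $1$.

| Model | Error at all times, $n\to\infty$ | Pulls of an arm, $\Delta\to0$ |
|---|---|---|
| No privacy, or $(\epsilon,\delta)$-DP with $\delta>0$ | $\Theta(n^{-\kappa})$ | $\Theta(\Delta^{-1/\kappa})$ |
| $\rho$-KL privacy | $\frac12\big(\frac{\log^*n}{n}\big)^\kappa$ | $\Delta^{-1/\kappa}\log^*\frac1\Delta$ |
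| $(\alpha,\rho)$-Rényi DP | $\frac12\big(\frac{\log\log\log n}{n\log(\alpha/(\alpha-1))}\big)^\kappa$ | $\Delta^{-1/\kappa}\frac{\log\log\log(1/\Delta)}{\log(\alpha/(\alpha-1))}$ |
| $\rho$-zCDP | $\frac12\big(\frac{\sqrt{\log\log n}}{n\sqrt\rho}\big)^\kappa$ | $\Delta^{-1/\kappa}\sqrt{\frac{\log\log(1/\Delta)}\rho}$ |
| $\epsilon$-DP | $\frac12\big(\frac{\log\log n}{n\epsilon}\big)^\kappa$ | $\Delta^{-1/\kappa}\frac{\log\log(1/\Delta)}\epsilon$ |
| $\epsilon$-LDP | $\frac12\big(\frac{\log\log n}{n(\cosh\epsilon-1)}\big)^{\kappa/2}$ | $\Delta^{-2/\kappa}\frac{\log\log(1/\Delta)}{\cosh\epsilon-1}$ |

We make three contributions.

- In the central model (Section 4), we prove the lower bounds of Table 1. We match them with a new estimator and an Upper Confidence Bound (UCB) algorithm built on it. At a fixed sample size, all five central definitions allow the same rate $n^{-\kappa}$. Asking for accuracy at all times separates every two of them.
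- We show that the loss is visible on a single distribution. The sample mean has error $o(n^{-\kappa})$ almost surely (Marcinkiewicz and Zygmund, 1937). No estimator achieves even $O(n^{-\kappa})$ almost surely on all distributions under pure, concentrated, Rényi or KL privacy.
- In the local model (Section 5), we prove the exact law for all $v\in(0,1]$ and all $\epsilon>0$.

These results concern fixed confidence. In the expected regret one takes $\beta=1/T$, and $\log T$ then absorbs the iterated logarithm. The proofs are in the appendix.

## 2 RELATED WORK

The private elimination method behind (1) is due to Sajed and Sheffet (2019), who considered bounded rewards. For heavy tails, Tao et al. (2022) proved an instance-dependent lower bound and Wu et al. (2023) proved a minimax one. Neither bound contains an iterated logarithm. In the local model, Zhou and Zhang (2024) corrected the polynomial rate stated by Tao et al. Our local exponent agrees with that correction. The iterated logarithm and its constant are new.

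Private heavy-tailed estimation at a fixed sample size was studied by Barber and Duchi (2014), Duchi et al. (2018) and Kamath et al. (2020). Running the estimator of Tao et al. (2022, Algorithm 3) or Wu et al. (2023) on doubling blocks gives the order of the $\epsilon$-DP row, with a larger constant. Wang and Ramdas (2023) construct non-private confidence sequences for heavy tails, and Waudby-Smith et al. (2023) construct locally private ones for bounded data. The time-uniform lower bounds of Farrell (1964) and Duchi and Haque (2024) have order $\sqrt{\log\log n/n}$, which is $o(n^{-\kappa})$ for $v<1$. We know of no earlier lower bound that separates private from non-private time-uniform rates in the central model.

Our proofs use several known ideas. The lower bound combines Farrell's disjoint time windows with a packing argument (Hardt and Talwar, 2010; Dwork et al., 2010) and a coupling as in Karwa and Vadhan (2018). Two-point heavy-tailed instances appear in Bubeck et al. (2013). Lemma 2 is the classical truncation estimate behind the Marcinkiewicz–Zygmund law. Noise with doubly exponential tails was used by Bun et al. (2018), and guessing before verifying appears in Karnin (2016).

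## 3 PRELIMINARIES

### 3.1 Heavy-tailed Streams and Bandits

Let $k=1+v\in(1,2]$ and $\kappa=v/k$. Let $\mathcal P$ be the set of laws on $\mathbb R$ with $\mathbb E|X|^k\le1$. A general moment bound $u$ is handled by dividing rewards by $u^{1/k}$. We write $[x]_b$ for $x$ clipped to $[-b,b]$, and $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$.

An estimator reads a stream $x_1,x_2,\dots$ and outputs $\hat\mu_n$ after $n$ items.

**Definition 1 (Radius).** A deterministic sequence $(r_n)$ is a *radius at level $\beta$* for an estimator if, for i.i.d. data from any $P\in\mathcal P$ with mean $\mu$,
$$\mathbb P\big(|\hat\mu_n-\mu|\le r_n\text{ for all }n\big)\ge1-\beta .$$

In the bandit problem, each of $K\ge2$ arms has an i.i.d. stream with a law in $\mathcal P$, and a pull reveals the next item of that stream. The gap $\Delta_a$ is the best mean minus the mean of arm $a$. The algorithm runs forever.

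**Definition 2 (Pull bound).** A finite function $N$ on $(0,2]$ is a *pull bound at level $\beta$* for an algorithm if, on every instance, with probability at least $1-\beta$, each arm with $\Delta_a>0$ is pulled at most $N(\Delta_a)$ times in total.

On this event, the pseudo-regret is at most $\sum_{\Delta_a>0}\Delta_aN(\Delta_a)$ at every horizon. The bound (1) is a pull bound.

### 3.2 Differential Privacy

Two inputs are adjacent if they differ in one item of one stream. Let $Q,Q'$ be the laws of the entire output sequence (estimates or arms) on adjacent inputs. Write $D_\alpha$ for the Rényi divergence.

**Definition 3.** An algorithm satisfies one of the following four *central definitions* if its condition holds for all adjacent inputs. We attach a function $g$ to each definition.

| Definition | Condition | $g(L)$ |
|---|---|---|
| $\epsilon$-DP | $Q\le e^\epsilon Q'$ | $L/\epsilon$ |
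| $\rho$-zCDP (Bun and Steinke, 2016) | $D_\alpha(Q\Vert Q')\le\alpha\rho$ for all $\alpha>1$ | $\sqrt{L/\rho}$ |
| $(\alpha,\rho)$-Rényi DP, $\alpha>1$ (Mironov, 2017) | $D_\alpha(Q\Vert Q')\le\rho$ | $\log L/\log\frac\alpha{\alpha-1}$ |
| $\rho$-KL privacy | $\mathrm{KL}(Q\Vert Q')\le\rho$ | $\log^*L$ |

We treat $(\epsilon,\delta)$-DP, which requires $Q(E)\le e^\epsilon Q'(E)+\delta$ for all events $E$, separately. All five conditions are preserved by post-processing and by mixing pairs $(Q,Q')$ with common weights.

For $\epsilon$-DP, our adjacency gives the same notion as changing the reward of one round, as in Tao et al. (2022). Indeed, the probability of a finite sequence of arms depends only on the rewards observed along it.

Call a random variable $Z$ *admissible* if the laws of $Z+s$ and $Z+s'$ satisfy the condition whenever $|s-s'|\le1$. The next lemma says that $g(L)$ is the number of items needed to raise a probability from $e^{-L}$ to a constant.

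**Lemma 1.** Fix one of the four central definitions.

(a) Let $c,\theta\in(0,1)$ and let $L$ be large enough. Suppose two inputs differ in at most $\theta g(L)$ items. Then an output event with probability at least $c$ on one input has probability at least $e^{-L}$ on the other.

(b) For each $\gamma>0$ there is an admissible $Z$ with $\mathbb P(|Z|>(1+2\gamma)g(L))\le e^{-(1+\gamma)L}$ for all large $L$.

**Definition 4.** An algorithm is *$\epsilon$-locally DP ($\epsilon$-LDP)* if it sees each item $x$ only through one message drawn from a kernel $\mathcal M(\cdot\mid x)$ satisfying $\mathcal M(\cdot\mid x)\le e^\epsilon\mathcal M(\cdot\mid x')$ for all $x,x'$. The kernel may depend on earlier messages and on internal randomness.

## 4 DP HEAVY-TAILED STREAMS AND MAB

Fix one of the four central definitions. For large $n$ and small $p$, put
$$\pi(n)=\frac{g(\log\log n)}n,\qquad n^*(p)=\frac{g(\log\log(1/p))}p.\tag{2}$$
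We will see that $n^*(p)$ is the time needed to privately detect outliers of frequency $p$, when false alarms must be unlikely over the whole stream.

Each $g$ is nondecreasing, unbounded and $O(L)$, and $g(L')\sim g(L)$ whenever $L'\sim L$. Hence, for fixed $\theta>0$ and $p\to0$,
$$\pi(\lfloor\theta n^*(p)\rfloor)\sim p/\theta,\qquad\max\{n:\pi(n)\ge p\}\sim n^*(p).\tag{3}$$

Our estimator uses a small fraction of the stream to compute two pilot estimates at each scale. The *low* pilot clips aggressively. Its noise is small at all scales at once, but it is biased at a bounded number of unknown scales. The *high* pilot always has little bias, but it fails too often for a union bound over all scales. When the pilots are close, we output their midpoint, which is the source of the constant $\frac12$. When they are far apart, we spend almost the whole stream on one test for outliers. Its answer settles all disagreements for many subsequent scales, so no item is used twice.

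**Private averages.** Fix $\gamma\le1/20$ with $1/\gamma$ a positive integer, and take $Z$ from Lemma 1(b). For a set $S$ of positions and $\phi:\mathbb R\to[0,1]$, define, with a fresh copy of $Z$ in each call,
$$\mathsf{Avg}(\phi,S)=\frac{\sum_{t\in S}\phi(x_t)+Z}{|S|},\qquad\mathsf{Mean}(b,S)=2b\,\mathsf{Avg}\Big(\frac{[\,\cdot\,]_b+b}{2b},S\Big)-b.\tag{4}$$

**Blocks.** Let $n_i=\lceil(1+\gamma)^i\rceil$, and let $w$ be the least integer with $(1+\gamma)^{-w}\le\gamma$. Call the multiples of $1/\gamma$ *reserved*. Split the reserved positions in $(n_{i-w-1},n_{i-w}]$ into sets $S_i,S_i'$ of equal size $m_i$, discarding at most one position. Let $T_i$ be the set of unreserved positions in $(n_{i-w},n_i]$, and let $t_i=|T_i|$.

Then $m_i/n_i$ tends to a positive constant, and $t_i\ge(1-3\gamma)n_i$ for large $i$. Also $T_i\cap T_j=\emptyset$ when $|i-j|\ge w$.

**Scales.** For a small constant $\xi>0$, set
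$$p_i=(1+20\gamma)\pi(n_i),\qquad M_i=p_i^{-1/k},\qquad D_i=p_i^\kappa=p_iM_i=M_i^{-v},\qquad b_i=\xi M_i .$$

> **Algorithm 1: Two-Pilot Estimator**
>
> Output $0$ before time $n_{i_0}$. For each $i\ge i_0$:
>
> 1. At time $n_{i-w}$, compute $l_i=\mathsf{Mean}(b_i,S_i)$ and $h_i=\mathsf{Mean}(\gamma^{-1/v}M_i,S_i')$.
> 2. Call $i$ a *conflict* if $|h_i-l_i|>(1+3\gamma)D_i$.
> 3. If $i$ is a conflict and no test with index in $(i-w,i)$ was launched, launch test $i$. Set $s_i=\operatorname{sign}(h_i-l_i)$ and
> $$\psi_i(x)=\min\{1,\ (s_ix-b_i)_+/(\kappa M_i)\}.$$
> At time $n_i$, the test *fires* if $\mathsf{Avg}(\psi_i,T_i)>(1-\gamma)p_i$.
> 4. At times $n_i\le n<n_{i+1}$, output $(h_i+l_i)/2$ if $i$ is not a conflict. Otherwise exactly one test $j\in(i-w,i]$ was launched. Output $h_i$ if it fired, and $l_i$ if it did not.

Set $r_n=1$ for $0\le n<n_{i_0}$, and $r_n=(\frac12+4\gamma)D_i$ for $n_i\le n<n_{i+1}$.

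> **Algorithm 2: Two-Pilot UCB**
>
> Run Algorithm 1 on the stream of each arm. In each round, pull an arm maximizing $\hat\mu_{a,n}+r_n$, where $n$ is the number of earlier pulls of that arm.

**Theorem 1.** Algorithms 1 and 2 satisfy the chosen central definition.

**Theorem 2 (DP Upper Bound).** Let $v<1$, $\beta\in(0,1)$, $K\ge2$ and $\eta>0$. The parameters can be chosen so that $(r_n)$ is a radius for Algorithm 1 and Algorithm 2 has a pull bound $N$, both at level $\beta$, with
$$\limsup_{n\to\infty}\frac{r_n}{\pi(n)^\kappa}\le\frac12+\eta,\qquad\limsup_{\Delta\to0}\frac{N(\Delta)}{n^*(\Delta^{1/\kappa})}\le1+\eta .$$
Moreover, for each $P\in\mathcal P$, almost surely $|\hat\mu_n-\mu|\le r_n$ for all large $n$.

Neither constant can be reduced.

**Theorem 3 (DP Lower Bound).** Let $v\le1$, $\beta<1/2$ and $K\ge2$. Every radius of a private estimator and every pull bound of a private bandit algorithm, at level $\beta$, satisfy
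$$\limsup_{n\to\infty}\frac{r_n}{\pi(n)^\kappa}\ge\frac12,\qquad\limsup_{\Delta\to0}\frac{N(\Delta)}{n^*(\Delta^{1/\kappa})}\ge1 .$$

Here is the idea. The $j$-th hard instance gives the reward $\pm p_j^{-1/k}$ with probability $p_j=j^{-j}$, and $0$ otherwise. An accurate algorithm must react to it within a certain time window, and these windows are disjoint. If it reacts after clearly fewer than $g(\log j)$ outliers, then privacy forces it to react in the same window on the all-zero stream with probability $\Omega(1/j)$. These probabilities have an infinite sum.

**Remark 1.** For $\epsilon$-DP, the argument has a non-asymptotic form. Let $\beta\le1/8$, and suppose a pull bound satisfies $N(\Delta)\le A\Delta^{-1/\kappa}$ at the gaps $2^{-j\kappa}$, $j=1,\dots,J$. Then
$$4\epsilon A+\log\log_2(16A)\ge\log\frac{3J}{8\beta}.$$
Since $J$ is proportional to $\log(1/\Delta)$ at the smallest gap, the right side has the form $\log(1/\beta)+\log\log(1/\Delta)$ seen in (1).

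The hard instance above changes with the scale. The next result shows that one distribution is enough.

**Theorem 4 (No Faster Strong Law).** Let $0<r_n=o(\pi(n)^\kappa)$. For every private estimator there is $P\in\mathcal P$ under which
$$\limsup_{n\to\infty}|\hat\mu_n-\mu|/r_n=\infty$$
with probability at least $1/2$. In particular, this holds for $r_n=n^{-\kappa}$.

Any $\delta>0$ removes the effect.

**Theorem 5 (Approximate DP).** Let $v<1$ and $\beta,\delta\in(0,1)$. There is a $(0,\delta)$-DP estimator with radius $C_v(\beta^{-1/2}+\delta^{-1})n^{-\kappa}$ at level $\beta$. Consequently, there is a $(0,\delta)$-DP bandit algorithm with pull bound $O_{v,\beta,\delta,K}(\Delta^{-1/\kappa})$.

For $\beta<1/2$ these orders are optimal even without privacy, because $o(1/p)$ samples are unlikely to contain an outlier of frequency $p$.

## 5 LDP HEAVY-TAILED STREAMS AND MAB

Let $\lambda=\cosh\epsilon-1$, and replace (2) by
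$$\pi(n)=\sqrt{\frac{\log\log n}{\lambda n}},\qquad n^*(p)=\frac{\log\log(1/p)}{\lambda p^2}.\tag{5}$$
Then (3) holds with $p/\sqrt\theta$ in place of $p/\theta$.

In the algorithms, we implement $\mathsf{Avg}$ by randomized response. Put $a=1/(1+e^\epsilon)$ and $d=1-2a$. The user holding $x_t$ sends a bit $y_t$ with mean $a+d\phi(x_t)$, and
$$\mathsf{Avg}(\phi,S)=\frac1{|S|}\sum_{t\in S}\frac{y_t-a}d.\tag{6}$$

**Theorem 6 (LDP Upper Bound).** Let $\epsilon>0$ and $v\in(0,1]$. With (5) and (6), Algorithms 1 and 2 are $\epsilon$-LDP and satisfy all conclusions of Theorem 2.

**Theorem 7 (LDP Lower Bound).** Let $\epsilon>0$ and $v\in(0,1]$. With (5), Theorems 3 and 4 hold for all $\epsilon$-LDP algorithms.

**Remark 2.** One bit per user therefore suffices for the optimal constant. For large $\epsilon$, the constant in the pull bound decays like $2e^{-\epsilon}$ in the local model, but only like $1/\epsilon$ in the central model. In neither model does a finite $\epsilon$ restore the non-private order when $v<1$.

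## 6 CONCLUSIONS

With infinite variance, the iterated logarithm in private bandit guarantees is caused by privacy, and its form identifies the privacy definition. We found its exact constant under four central definitions and under local DP.

Two questions remain. In the central model with $v=1$, Theorem 3 still applies, but the classical law of the iterated logarithm also contributes, and we do not know the combined constant. Our upper bounds also use the values of $u$ and $v$, and the optimal law without them is open.

## References

- R. F. Barber and J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- M. Bun, C. Dwork, G. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
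- J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. COLT, 2024.
- J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.
- G. Kamath, V. Singhal and J. Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
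- J. Marcinkiewicz and A. Zygmund. Sur les fonctions indépendantes. *Fund. Math.*, 1937.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML, 2019.
- Y. Tao, Y. Wu, P. Zhao and D. Wang. Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS, 2022. arXiv:2106.02575.
- H. Wang and A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.*, 2023.
- I. Waudby-Smith, Z. S. Wu and A. Ramdas. Nonparametric extensions of randomized response for private confidence sets. ICML, 2023.
- Y. Wu, X. Zhou, Y. Tao and D. Wang. On private and robust bandits. NeurIPS, 2023.
- X. Zhou and W. Zhang. Locally private and robust multi-armed bandits. NeurIPS, 2024.

## A TECHNICAL LEMMAS

**Proof of Lemma 1(a).** Write the two probabilities as $e^{-\ell'}\ge c$ and $e^{-\ell}$. Let $m\le\theta g(L)$ be the number of differing items. We must show $\ell\le L$. Hölder's inequality gives, for any two laws and any event,
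$$\log\frac1{Q(E)}\le\frac\alpha{\alpha-1}\log\frac1{Q'(E)}+D_\alpha(Q'\Vert Q).\tag{7}$$

*Pure DP.* We have $\ell\le\ell'+\epsilon m\le\log(1/c)+\theta L$.

*zCDP.* Inputs at distance $m$ satisfy $D_\alpha\le\alpha\rho m^2$ (Bun and Steinke, 2016). Taking $\alpha=1/\theta$ in (7) gives $\ell\le O(1)+\theta L$.

*Rényi DP.* Applying (7) along a chain of $m$ adjacent pairs gives $\ell=O((\frac\alpha{\alpha-1})^m)=O(L^\theta)$.

*KL privacy.* For adjacent inputs, data processing gives $\rho\ge Q'(E)\log(1/Q(E))-\log2$. So one step takes the negative log-probability from $x$ to at most $(\rho+1)e^x$. With $c'=\log(2\rho+2)$, we have $(\rho+1)e^x+c'\le e^{x+c'}$ for $x\ge0$. Hence $\ell$ is at most the $m$-fold exponential of $\ell'+c'$, and $\log^*\ell\le m+O(1)<\log^*L$. ∎

**Proof of Lemma 1(b).** For pure DP, take Laplace noise with scale $1/\epsilon$. For zCDP, take $\mathcal N(0,1/(2\rho))$. Their two-sided tails at $t$ are at most $e^{-\epsilon t}$ and $2e^{-\rho t^2}$, respectively.

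In the other two cases, use the density $f(x)=e^{-V(y(x))}/C_A$, where $y(x)=(|x|-A)_+$ and $V$ is positive and nondecreasing. The normalizing constant satisfies $C_A\ge2Ae^{-V(0)}$. For $|s|\le1$ we have $y(x-s)\le y(x)+1$, and $f(x-s)=f(x)$ when $|x|\le A-1$.

*Rényi DP.* Take $V(y)=q^y$ with $q=(\frac\alpha{\alpha-1})^{1/(1+\gamma)}$. Since $\alpha-(\alpha-1)q>0$,
$$\int f(x)^\alpha f(x-s)^{1-\alpha}dx\le1+\frac1{C_A}\int_{|x|>A-1}e^{-(\alpha-(\alpha-1)q)q^{y(x)}}dx=1+O(1/A).$$

*KL privacy.* Take $V(y)=V_{\lfloor y\rfloor}$, where $V_0=6$ and $V_{m+1}=e^{V_m/2}$. Since $\sum_me^{-V_m}V_{m+1}<\infty$,
$$\int f(x)\log\frac{f(x)}{f(x-s)}dx\le\frac1{C_A}\int_{|x|>A-1}e^{-V(y(x))}V(y(x)+1)\,dx=O(1/A).$$

In both cases a large fixed $A$ makes $Z$ admissible, and $\mathbb P(|Z|>A+t)=O(e^{-V(t)})$. Put $A+t=(1+2\gamma)g(L)$. In the Rényi case, $V(t)=q^{-A}L^{(1+2\gamma)/(1+\gamma)}$. In the KL case, induction shows that $V_m/6$ is at least the $m$-fold exponential of $1$. In both cases $V(t)\ge6L$ for large $L$, and in fact $V(t)/L\to\infty$. This gives the claim. ∎

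**Lemma 2.** Let $b_i>0$ satisfy $b_{i+1}\ge qb_i$ with $q>1$. There is $C=C(q,k)$ such that every law in $\mathcal P$ satisfies
$$\sum_ib_i^v\,\mathbb E(|X|-b_i)_+\le C,\qquad\text{and, if }k<2,\qquad\sum_ib_i^{k-2}\,\mathbb E[X]_{b_i}^2\le C.$$

*Proof.* For $x>0$, each of $x\sum_{b_i<x}b_i^v$ and $\sum_{b_i<x}b_i^k$ is $O(x^k)$, by comparison with a geometric series. When $k<2$, so is $x^2\sum_{b_i\ge x}b_i^{k-2}$. Put $x=|X|$ and take expectations. ∎

## B OMITTED PROOFS FOR SECTION 4

**Proof of Theorem 1.** The pilot blocks are disjoint, and their functions $\phi$ are fixed in advance. Changing a reserved item therefore shifts at most one noisy sum, by at most $1$. The output is a post-processing of that sum, using the other items and independent noise.

Changing an unreserved item does not affect the pilots, so condition on them. They determine which tests are launched, and with which signs. Launched tests have disjoint blocks, so again at most one noisy sum shifts, by at most $1$. Closure under mixtures removes the conditioning.

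The arms pulled by Algorithm 2 are a function of the $K$ output sequences of Algorithm 1. A changed item affects only one of these independent sequences. ∎

For the upper bound, fix $P\in\mathcal P$. For $i\ge i_0$, write
$$\mu_i=\mathbb E[X]_{b_i},\qquad\omega_i=\mathbb E(|X|-b_i)_+/D_i=\xi^{-v}b_i^v\,\mathbb E(|X|-b_i)_+ .$$
Call $i$ *quiet* if $\omega_i\le\kappa\gamma$. Let $\mathcal B$ be the set of indices $i\ge i_0$ within distance $w$ of an index that is not quiet.

For large $i_0$ we have $b_{i+1}/b_i\ge(1+\gamma)^{1/5}$. Lemma 2 then bounds $\sum_i\omega_i$, and hence $|\mathcal B|$, by constants that depend on neither $P$ nor $i_0$.

**Lemma 3.** Let $v<1$ and let $\xi$ be small enough. Consider the following requirements.

- (R1) For each $i$: $|l_i-\mu_i|\le\gamma D_i$.
- (R2) For each quiet $i$: test $i$, if launched, does not fire.
- (R3) For each $i\in\mathcal B$: $|h_i-\mu|\le2\gamma D_i$.
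- (R4) For each $i\in\mathcal B$: if test $i$ is launched and $\mathbb E(s_iX-b_i)_+\ge D_i$, then it fires.

The sum of all their failure probabilities tends to $0$ as $i_0\to\infty$, uniformly over $P\in\mathcal P$. Here and below, expectations involving $s_i$ are over $X\sim P$ only.

*Proof.* **Pilots.** Let $b=\zeta M_i$ and $|S|=m_i$. Since $D_i^2=p_iM_i^{2-k}$, Chebyshev's inequality gives
$$\mathbb P\big(|\mathsf{Mean}(b,S)-\mathbb E[X]_b|>\gamma D_i\big)\le\frac{4\zeta^{2-k}}{\gamma^2m_ip_i}\,b^{k-2}\mathbb E[X]_b^2+\mathbb P\Big(|Z|>\frac{\gamma m_ip_i}{4\zeta}\Big).\tag{8}$$
Since $\log\log n_i\sim\log i$, the ratio $m_ip_i/g(\log i)$ tends to a positive constant that does not depend on $\xi$. In particular, $m_ip_i\to\infty$.

For (R1), take $\zeta=\xi$ so small that $\gamma m_ip_i/(4\xi)\ge2g(\log i)$ for large $i$. The last term of (8) is then at most $i^{-1-\gamma}$, by Lemma 1(b). By Lemma 2, the first terms sum to $O(1/g(\log i_0))$.

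For (R3), take $\zeta=\gamma^{-1/v}$. The bias is at most $b^{-v}=\gamma D_i$. Since $b^{k-2}\mathbb E[X]_b^2\le1$, the bound (8) tends to $0$ uniformly in $P$. This suffices because $|\mathcal B|$ is bounded.

**Tests.** The test blocks are independent of the pilots, so we may condition on the pilots. We claim that
$$\mathbb E\psi_i\le\omega_ip_i/\kappa,\qquad\text{and}\qquad\mathbb E(s_iX-b_i)_+\ge D_i\ \Longrightarrow\ \mathbb E\psi_i\ge p_i.\tag{9}$$
The first part follows from $\psi_i(x)\le(|x|-b_i)_+/(\kappa M_i)$.

For the second part, put $Y=(s_iX-b_i)_+$, so that $\mathbb EY^k\le1$. Young's inequality gives $y\le y^kM_i^{-v}/k+\kappa M_i$ for $y\ge0$. Hence $\mathbb E(Y-\kappa M_i)_+\le D_i/k$, and
$$\mathbb E\psi_i=\frac{\mathbb EY-\mathbb E(Y-\kappa M_i)_+}{\kappa M_i}\ge\frac{D_i-D_i/k}{\kappa M_i}=p_i .$$

Let $U=\sum_{t\in T_i}\psi_i(x_t)$. Its variance is at most its mean.

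For (R2), quietness and (9) give $\mathbb EU\le\gamma t_ip_i$. By Chebyshev's inequality and (9),
$$\mathbb P(U>2\gamma t_ip_i)\le\frac{\omega_i}{\kappa\gamma^2t_ip_i}.$$
These bounds sum to $O(1/g(\log i_0))$. If $U\le2\gamma t_ip_i$, then for large $i$ firing requires
$$Z>(1-3\gamma)t_ip_i\ge(1-3\gamma)^2(1+20\gamma)\,g(\log\log n_i)\ge(1+2\gamma)\,g(\log i).$$
The last step uses $(1-3\gamma)^2(1+20\gamma)\ge1+8\gamma$. This event has probability at most $i^{-1-\gamma}$.

For (R4), (9) gives $\mathbb EU\ge t_ip_i$. The test therefore fails to fire with probability at most
$$\frac4{\gamma^2t_ip_i}+\mathbb P(|Z|\ge\gamma t_ip_i/2).$$
This tends to $0$, and $|\mathcal B|$ is bounded. ∎

**Proof of Theorem 2.** Choose $i_0$ so that the sum in Lemma 3 is at most $\beta/K$, and suppose that all requirements hold.

Call a pilot of index $i$ *accurate* if it is within $2\gamma D_i$ of $\mu$. Since $|\mu_i-\mu|\le\omega_iD_i$, (R1) makes $l_i$ accurate when $i$ is quiet. By (R3), $h_i$ is accurate when $i\in\mathcal B$. There are three cases for the output on $[n_i,n_{i+1})$.

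*Case 1: $i$ is not a conflict.* Every index is quiet or lies in $\mathcal B$, so one pilot is accurate. The midpoint has error at most $2\gamma D_i+\frac12(1+3\gamma)D_i\le r_n$.

*Case 2: $i$ is a conflict and test $j$ fired.* By (R2), $j$ is not quiet. Hence $i\in\mathcal B$, and the output $h_i$ is accurate.

*Case 3: $i$ is a conflict and test $j$ did not fire.* Suppose that $i$ is not quiet. Then $j\in\mathcal B$. Since $j$ is a conflict, (R1) and (R3) give
$$\mathbb E(s_jX-b_j)_+\ge s_j(\mu-\mu_j)\ge|h_j-l_j|-3\gamma D_j>D_j .$$
By (R4), test $j$ fired, which is a contradiction. So $i$ is quiet, and the output $l_i$ is accurate.

Thus $(r_n)$ is a radius at level $\beta/K$. The argument for index $i$ uses only requirements with indices in $(i-w,i]$, so the Borel–Cantelli lemma gives the almost sure statement. Furthermore,
$$\limsup_n\frac{2r_n}{\pi(n)^\kappa}\le c_\gamma:=(1+8\gamma)\big((1+20\gamma)(1+\gamma)\big)^\kappa,$$
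and $c_\gamma\to1$ as $\gamma\to0$.

In Algorithm 2, all $K$ radii hold with probability at least $1-\beta$. The index of an optimal arm is then always at least the optimal mean. So arm $a$ is pulled for the $(n+1)$-th time only if $2r_n\ge\Delta_a$. Hence
$$N(\Delta)=1+\max\{n\ge0:2r_n\ge\Delta\}\tag{10}$$
is a pull bound. By (3), $\limsup_{\Delta\to0}N(\Delta)/n^*(\Delta^{1/\kappa})\le c_\gamma^{1/\kappa}$. Taking $\gamma$ small completes the proof. ∎

All lower bounds follow from one lemma. An *alarm* is a private algorithm with output $\tau\in\{0,1,\dots\}\cup\{\infty\}$ such that the probability of $\{\tau=n\}$ depends only on the first $n$ items. From here on, $p_j=j^{-j}$, and $\mathbb P_j$ denotes probability under i.i.d. data from $P_j$.

**Lemma 4.** Let $\tau$ be an alarm, and let $P_0$ be a law with $\mathbb P_0(\tau<\infty)\le\beta<1/2$. Let $P_j=(1-p_j)P_0+p_j\delta_{z_j}$, where the $z_j$ are arbitrary. For every $\theta\in(0,1)$,
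$$\mathbb P_j\big(\tau\le\theta n^*(p_j)\big)<1-\beta\quad\text{for infinitely many }j.$$

*Proof.* Suppose not. Put $N_j=\lfloor\theta n^*(p_j)\rfloor$ and $E_j=\{N_{j-1}<\tau\le N_j\}$. For large $j$ these events are disjoint. Note that $\log\log(1/p_j)\sim\log j$ and $p_j/p_{j-1}\le1/j$.

Couple a $P_0$-stream $X$ with a $P_j$-stream $X'$ by replacing each item by $z_j$ independently with probability $p_j$.

*Step 1.* The first $N_{j-1}$ items agree except with probability at most $N_{j-1}p_j=O(\log j/j)$. So $\mathbb P_j(\tau\le N_{j-1})\le\beta+o(1)$. With $c=(1-2\beta)/4$, it follows that $\mathbb P_j(E_j)\ge3c$ for large $j$.

*Step 2.* Let $f(x)$ be the probability of $E_j$ on input $x$. It depends only on the first $N_j$ items. By Step 1, $f(X')\ge c$ with probability at least $2c$.

The number of replacements among the first $N_j$ items is binomial, with mean asymptotic to $\theta g(\log j)\to\infty$. Fix $\theta'\in(\theta,1)$. For large $j$, this number is at most $\theta'g(\log j)$ with probability at least $1-c$.

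Both events occur with probability at least $c$. When they do, Lemma 1(a) with $L=\log j$ gives $f(X)\ge1/j$. Hence $\mathbb P_0(E_j)\ge c/j$ for all large $j$, which contradicts disjointness. ∎

**Lemma 5.** Let $P_0$ have finite mean $\mu^{(0)}$, let $s>0$, and let $P_j=(1-p_j)P_0+p_j\delta_{sp_j^{-1/k}}$. Suppose that a private estimator satisfies the guarantee of Definition 1, with $\beta<1/2$, for $P_0$ and for all $P_j$ with $j$ large. Then $\limsup_nr_n/\pi(n)^\kappa\ge s/2$.

*Proof.* Otherwise $2r_n\le s'\pi(n)^\kappa$ for large $n$, with $s'<s$. Choose $\theta<1$ with $s'\theta^{-\kappa}<s$, and put $N_j=\lfloor\theta n^*(p_j)\rfloor$. The mean of $P_j$ exceeds $\mu^{(0)}$ by $(s+o(1))p_j^\kappa$. By (3), this is larger than $2r_{N_j}$ for large $j$.

Let $\tau=\inf\{n:|\hat\mu_n-\mu^{(0)}|>r_n\}$. This is an alarm with $\mathbb P_0(\tau<\infty)\le\beta$ and $\mathbb P_j(\tau\le N_j)\ge1-\beta$ for all large $j$. That contradicts Lemma 4. ∎

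**Proof of Theorem 3.** For the radius, apply Lemma 5 with $P_0=\delta_0$ and $s=1$. All the laws involved lie in $\mathcal P$.

For the pull bound, let every arm except arm 1 always pay $0$. Let $\tau$ be the total number of pulls of arm 1. As a function of that arm's stream, $\tau$ is an alarm.

First give arm 1 the law $(1-p)\delta_0+p\delta_{p^{-1/k}}$. It is then the only optimal arm, so $\tau=\infty$ with probability at least $1-\beta$. Comparing with $P_0=\delta_0$ gives $\mathbb P_0(\tau\le n)\le\beta+np$. Letting $p\to0$ and then $n\to\infty$ shows that $\mathbb P_0(\tau<\infty)\le\beta$.

Now give arm 1 the law $P_j=(1-p_j)\delta_0+p_j\delta_{-p_j^{-1/k}}$. Its gap is $p_j^\kappa$, so $\mathbb P_j(\tau\le N(p_j^\kappa))\ge1-\beta$. By Lemma 4, for each $\theta<1$ we have $N(p_j^\kappa)>\theta n^*(p_j)$ infinitely often. ∎

**Proof of Remark 1.** Use the same $\tau$ and the same instances, with $2^{-j}$ in place of $p_j$. Let $E_j=\{2^j/8<\tau\le A2^j\}$. Then $\mathbb P_j(E_j)\ge1-2\beta-1/8\ge5/8$.

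By Markov's inequality, the first $\lfloor A2^j\rfloor$ items contain more than $4A$ outliers with probability at most $1/4$. Group privacy gives $\mathbb P_0(E_j)\ge\frac38e^{-4\epsilon A}$. Each value of $\tau$ lies in at most $\log_2(16A)$ of the windows. Therefore $\frac38Je^{-4\epsilon A}\le\beta\log_2(16A)$. ∎

**Proof of Theorem 4.** The set $\mathcal P$ is complete under the metric $\int(1+|x|^k)\,d|P-P'|$. For $m\ge3$, let $F_m$ be the set of $P\in\mathcal P$ under which
$$\mathbb P\big(|\hat\mu_n-\mu|\le mr_n\text{ for all }n\big)\ge\tfrac12+\tfrac1m .$$

Each $F_m$ is closed. Indeed, along a convergent sequence in $F_m$, the means converge, and the laws of the first $n'$ outputs converge in total variation. So the limit satisfies the displayed bound with $n\le n'$ and tolerance $mr_n+\eta$. Let $\eta\downarrow0$ and $n'\to\infty$.

If the theorem fails, the sets $F_m$ cover $\mathcal P$. By Baire's theorem, one of them contains an open ball of $\mathcal P$. Mixing its center with a little of $\delta_0$ gives a law $P_0$ in the ball whose $k$-th moment is less than $1$.

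For small $s>0$ and large $j$, the laws $P_j$ of Lemma 5 belong to $\mathcal P$. They are within distance $3p_j+s^k$ of $P_0$, so they also lie in the ball. Lemma 5 gives $\limsup_nmr_n/\pi(n)^\kappa\ge s/2$, a contradiction. ∎

**Proof of Theorem 5.** Use (4) with $Z$ uniform on $[-\frac1{2\delta},\frac1{2\delta}]$. A shift by at most $1$ changes its law by at most $\delta$ in total variation.

For $i\ge0$, let $b_i=2^{i/k}$, and compute $\mathsf{Mean}(b_i,(2^i,2^{i+1}])$ once. Output it at times $2^{i+1}\le n<2^{i+2}$, and output $0$ before time $2$. The blocks are disjoint, so the estimator is $(0,\delta)$-DP.

The bias is at most $2^{-i\kappa}$, and the noise is at most $2^{-i\kappa}/\delta$. By Chebyshev's inequality, the sampling error exceeds $t2^{-i\kappa}$ with probability at most $t^{-2}b_i^{k-2}\mathbb E[X]_{b_i}^2$. By Lemma 2, these probabilities sum to at most $C/t^2$. Take $t=\sqrt{C/\beta}$.

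The pull bound follows from (10), using this estimator at level $\beta/K$ and $r_0=1$. ∎

## C OMITTED PROOFS FOR SECTION 5

**Proof of Theorem 6.** Each function $\phi$ is known before its block begins. Each user sends at most one bit, whose mean lies in $[a,1-a]$. Hence the algorithms are $\epsilon$-LDP.

The bound on $|\mathcal B|$ and the facts (9) remain valid, including for $v=1$. We now verify the conclusion of Lemma 3.

For the pilots, Hoeffding's inequality replaces the right side of (8) by
$$2\exp\big(-m_id^2\gamma^2p_i^2/(2\zeta^2)\big).$$
The ratio $m_ip_i^2/\log i$ tends to a positive constant. So this bound tends to $0$ for $\zeta=\gamma^{-1/v}$, and it is at most $2i^{-2}$ for $\zeta=\xi$ small and $i$ large. This gives (R3) and (R1).

For (R4), the test statistic has mean at least $p_i$ and variance at most $1/(4d^2t_i)=o(p_i^2)$. Chebyshev's inequality applies.

For (R2), each bit has mean at most $a+d\gamma p_i$. By the Chernoff bound, the test fires with probability at most
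$$\exp\Big(-t_i\,\mathrm{kl}\big(a+d(1-\gamma)p_i\,\big\Vert\,a+d\gamma p_i\big)\Big)=\exp\big(-(1+o(1))(1-2\gamma)^2\lambda t_ip_i^2\big).$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and we used $d^2/(2a(1-a))=\lambda$. Since $(1-2\gamma)^2(1-3\gamma)(1+20\gamma)^2\ge1+19\gamma$, the bound is at most $i^{-1-\gamma}$ for large $i$.

The proof of Theorem 2 now applies, with $c_\gamma^{2/\kappa}$ in place of $c_\gamma^{1/\kappa}$. ∎

**Proof of Theorem 7.** Call $\tau$ an alarm if $\{\tau\le n\}$ is determined by the first $n$ messages and the learner's internal randomness. Both alarms used in Appendix B have this form. In the bandit case, the messages from the constant arms can be simulated with internal randomness. It therefore suffices to prove Lemma 4 with (5).

Condition on the internal randomness and the earlier messages. Let $Q=\int\mathcal M(\cdot\mid x)P_0(dx)$ be the law of the next message under $P_0$. Its likelihood ratio under $P_j$ is $1+p_jW$, where
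$$W=\frac{d\mathcal M(\cdot\mid z_j)}{dQ}-1\in[e^{-\epsilon}-1,\ e^\epsilon-1],\qquad\mathbb E_QW=0.$$
Taking the expectation of $(W+1-e^{-\epsilon})(e^\epsilon-1-W)\ge0$ gives $\mathbb E_QW^2\le2\lambda$.

Fix $s>0$. Since $W$ is bounded, a Taylor expansion gives
$$\mathbb E_Q(1+p_jW)^{1+s}\le1+(1+o(1))\,s(1+s)\lambda p_j^2,$$
uniformly over kernels. So the likelihood ratio $\Lambda_n$ of the first $n$ messages satisfies
$$\mathbb E_0\Lambda_n^{1+s}\le\exp\big((1+o(1))\,s(1+s)\lambda np_j^2\big).\tag{11}$$

Suppose Lemma 4 fails, and define $N_j$, $E_j$ and $c$ as in its proof. Apply (11) with $s=1$ and $n=N_{j-1}$. Since $N_{j-1}p_j^2=O(\log j/j^2)$, the two laws of the internal randomness and the first $N_{j-1}$ messages are $o(1)$ apart in total variation. Hence $\mathbb P_j(E_j)\ge3c$, as in Step 1.

Now choose $s>0$ with $(1+s)\theta<1$, and take $n=N_j$. Hölder's inequality and (11) give
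$$\mathbb P_0(E_j)\ge\mathbb P_j(E_j)^{(1+s)/s}\big(\mathbb E_0\Lambda_{N_j}^{1+s}\big)^{-1/s}\ge(3c)^{(1+s)/s}\,j^{-(1+s)\theta+o(1)}.$$
These probabilities have an infinite sum, although the events are disjoint. This contradiction proves Lemma 4 in the local model. The proofs of Lemma 5 and of Theorems 3 and 4 then apply unchanged. ∎
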